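# The Regret of Computationally Efficient Spectrum Reuse in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multi-user multi-armed bandit problem of temporal-spatial spectrum reuse when computation is limited. Secondary users lie in the plane and interfere at distances below one. There are $N$ channels, and each unit square contains at most $s$ sites, each of which may host many users. Over $n$ slots, the worst-case regret per slot, channel and unit area is governed by**

$$\rho=\frac1{\log n}+\min\left\{1,\ \frac{N}{\log n},\ \sqrt{\frac{s}{\log n}},\ \sqrt{\frac sN}\right\}.$$

**A polynomial-time policy that knows the locations and the horizon, and cooperates within clusters of diameter $O(\log n)$, attains $O(\rho\log(2Ns))$. Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time policy improves on $\rho$ by more than a factor polylogarithmic in $Ns\log n$. This lower bound holds at infinitely many horizons $n$, for all $N\le n$ and $33\le s\le n$, and covers centralized policies. We derive two consequences for cellular networks, where $s$ is a constant of at least 33. Under the same hypothesis, the exponent in the running time of a $(1-\varepsilon)$-optimal allocation algorithm is essentially $1/\varepsilon^2$ with up to $1/\varepsilon$ channels, against $1/\varepsilon$ for a fixed number. Unconditionally, the number of channels needed to serve all users can exceed its fractional relaxation $\chi_f$ by $\sqrt{\chi_f}$, and by no more, up to polylogarithmic factors.**

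***Index Terms*—Cognitive radio, spectrum reuse, multi-armed bandit, unit disk graph, approximation scheme.**

## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit on licensed channels while the primary users are absent. The SUs have to learn which channels are most often idle. They also have to decide who shares each channel, since distant SUs can use it together and nearby SUs cannot.

When all SUs interfere with each other, the second decision is easy. Multi-armed bandit (MAB) policies with logarithmic regret are given in [2], [3], and the regret attainable without communication is studied in [4], [5]. Zhang *et al.* [1] introduced a MAB formulation with an interference graph. Their centralized policy has logarithmic regret but repeatedly solves an NP-hard allocation problem, while their efficient distributed policies have linear regret. They attribute this gap to the hardness of the allocation problem. In [6], [7], the difficulty is avoided by measuring regret against a fixed fraction of the optimum. These works do not determine how much of the true optimum an efficient policy must lose.

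For SUs in the plane, the shifting technique [8], [9] gives approximation schemes when the number of channels is fixed. Marx [10] showed under ETH that the exponent $1/\varepsilon$ in such schemes is essentially optimal for independent set, which is the one-channel problem. Biró *et al.* [11] determined how the complexity of *exact* coloring of unit disks grows with the number of colors. Networks with many users per site are modeled by weighted coloring [12], whose behavior for large demands is described by fractional coloring [13]. Rounding fractional solutions has recently improved the approximation ratios for chordal graphs [14] and unit disk graphs [15].

In this paper, we determine the regret of efficient spectrum reuse on unit disk networks, under ETH and up to polylogarithmic factors. Our contributions are as follows.

1) We give a clustered policy whose normalized regret is $O(\rho\log(2Ns))$. It combines shifting with one of three standard solvers (Theorem 1).

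2) Our main result is that, under randomized ETH and for $s\ge33$, no efficient policy does substantially better in any regime (Theorem 2). For constant $s$, the normalized regret therefore first rises and then falls as channels are added. It peaks near $1/\sqrt{\log n}$.

3) Under the same hypothesis, approximation schemes for cellular networks need an exponent of essentially $1/\varepsilon^2$ (Corollary 1). The usual square-root saving from planar separators disappears when there are many channels.

4) Without any hypothesis, we find the largest gap between the chromatic and fractional chromatic numbers of a cellular network, up to polylogarithmic factors (Theorem 3).

The lower bound uses several earlier ideas. Transmitting inequalities through slightly displaced disks is due to Marx [10] and Marx and Sidiropoulos [16], and many colors are used to carry information in parallel in [11]. Charikar, Newman and Nikolov [17] amplify a hardness gap through signed sums, and our sums are the sketches of [18]. The obstacle in the plane is that a channel can change its behavior over a large region at a cost proportional to the perimeter of that region. Our main tool, Proposition 2, shows that sketches spread over the plane withstand such changes. Its proof combines the empirical-process approach of [19] with a dyadic decomposition in the spirit of [20].

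Section II gives the model. Section III presents the policy, and Section IV the lower bound. Section V treats cellular networks, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

A *network* is a finite set of SUs at rational points of the plane. Two SUs are adjacent in the interference graph $G$ if their distance is less than 1. Several SUs may occupy the same point, as in the cell model of [12], and an occupied point is called a *site*.

Partition the plane into the unit squares $[i,i+1)\times[j,j+1)$. The *site density* is the largest number of sites in one square. The *area* $A$ is the number of nonempty squares.

There are $N$ channels. In each slot, channel $j$ is idle with unknown probability $\mu_j\in[0,1]$, independently across channels and slots. Each SU senses one channel or stays silent. It is *served* if it chooses a channel that none of its neighbors chooses, and it earns a unit reward if it is served on an idle channel. As in [1], it observes the channel state and its own reward.

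An *allocation* gives channels to some of the SUs, with different channels for adjacent SUs. Its *value* is the sum, over these SUs, of the idle probabilities of their channels. Let $\mathrm{OPT}(\mu)$ be the largest value. This is problem (P0) of [1], with the pairwise constraint that matches the reward model there. The regret of a policy $\psi$ is

$$R(n,\psi)=n\,\mathrm{OPT}(\mu)-\mathbb E[\text{total reward in } n \text{ slots}].$$

A unit square splits into four parts of diameter less than 1, so a channel serves at most four SUs in it. Hence $\mathrm{OPT}(\mu)\le4NA$. We normalize regret by $NAn$, which measures the loss in area spectral efficiency.

A policy is *efficient* if a randomized algorithm, given the network, $N$, $n$ and the observations, makes all its choices in time polynomial in $n$, $N$ and the description length of the network. Logarithms are to base 2, and $n\ge4$. We write $b=\log n$ and

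$$\rho=\frac1b+\min\left\{1,\ \frac Nb,\ \sqrt{\frac sb},\ \sqrt{\frac sN}\right\}.\tag{1}$$

The letter $C$ denotes absolute constants, which may differ between statements.

**TABLE I. Order of $\rho$ for constant site density**

| Number of channels | $N\le\sqrt b$ | $\sqrt b\le N\le b$ | $b\le N\le b^2$ | $N\ge b^2$ |
|---|---|---|---|---|
| Order of $\rho$ | $N/b$ | $1/\sqrt b$ | $1/\sqrt N$ | $1/b$ |

## III. Clustered Channel Allocation Policy

The policy divides the network into clusters that do not interfere. We assume that the SUs share a random offset, and that each cluster has a leader who knows its layout and can send its members their channels. The following lemma gives three solvers for a cluster. The third uses randomized rounding [21]. Put $\Lambda=\log(2Ns)$.

*Lemma 1:* Consider a network of area $A$ and site density at most $s$ inside a box of $L\times L$ unit squares. Let $\hat\mu\in[0,1]^N$ have rational entries of $O(b)$ bits. Given the sites in each square, their adjacencies and their numbers of SUs capped at $N$, one can find each of the following, in the stated time multiplied by $b^{O(1)}$:

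(a) an optimal allocation for $\hat\mu$, in time $2^{O(NL\Lambda)}$;

(b) an optimal allocation for $\hat\mu$, in time $2^{O(sL^2\Lambda)}$;

(c) a random allocation of expected value at least $\mathrm{OPT}(\hat\mu)-2A\sqrt{sN}$, in time $2^{O(L\Lambda)}$.

Algorithm 1 describes the Clustered Allocation and Learning (CAL) policy. Here $c>0$ is a small absolute constant.

**Algorithm 1** The policy $\psi^{\rm CAL}$

1. Select a solver according to the term that attains the minimum in (1):
   - for $N/b$, solver (a) with $L=\lfloor cb/(N\Lambda)\rfloor$;
   - for $\sqrt{s/b}$, solver (b) with $L=\lfloor\sqrt{cb/(s\Lambda)}\rfloor$;
   - for $\sqrt{s/N}$, solver (c) with $L=\lfloor cb/\Lambda\rfloor$.

   If the minimum is 1, or if $L<2$, all SUs stay silent.
2. Draw $\theta$ uniformly from $\{0,\dots,L-1\}$. Silence every unit square whose row or column index is $\theta$ modulo $L$. The remaining boxes are the clusters.
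3. Each leader senses each channel $\lceil\sqrt n\rceil$ times and forms the empirical means $\hat\mu$.
4. Each leader runs its solver during the next $\lceil\sqrt n\rceil$ slots. Its cluster uses the resulting allocation thereafter.

*Theorem 1:* The policy $\psi^{\rm CAL}$ is efficient. For every network of site density at most $s$ and every $\mu$,

$$R(n,\psi^{\rm CAL})\le C\log(2Ns)\,\rho\,NAn.$$

The proofs are in Appendix A.

Exact co-location is not needed if a guard band $\eta\le1$ is allowed. Move each SU to the nearest point of a grid of mesh $\eta$, and let SUs interfere when their new distance is below $1+2\eta$. After rescaling, the site density is $O(\eta^{-2})$, and every allocation of the new network is valid in the old one. Theorem 1 then bounds the regret against a genie that keeps co-channel SUs at distance at least $1+4\eta$.

## IV. Regret Lower Bound

We first describe a combinatorial problem that networks can simulate. We then state the inequality that makes our construction robust, and finally the regret bound.

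### A. Boards

A *board* is a rectangular array of *plots*, together with $N$ *layers*. A *word* is a string of $\ell$ bits.

- Each pair of plots sharing a side has a *compatibility relation* on words.
- Each plot has a *counter*, which maps words to at most $3\sigma$ outcomes. Each outcome has a nonnegative integer *quota*, and the quotas of a plot sum to $N$.

Here $\sigma$ is a positive integer. The relations and counters are given by Boolean circuits of size at most $\lambda$, where $\lambda\ge\ell+\log(3\sigma)$.

A *filling* gives each layer, at each plot, either a word or a *hole*. Words of one layer at adjacent plots must be compatible. At each plot, the number of layers whose word has a given outcome must not exceed its quota.

*Proposition 1:* From a board with $P$ plots, one can construct in polynomial time a network of site density at most $33\sigma$ and area $A\le P\lambda^{O(1)}$ such that:

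(i) no allocation serves more than $NA$ SUs;

(ii) a filling without holes gives an allocation serving $NA$ SUs;

(iii) an allocation serving $NA-H$ SUs gives a filling with at most $H$ holes.

*Proof:* See Appendix B. ∎

### B. A sketching inequality

A counter has too few outcomes to compare a large histogram of words with a target. We instead let each plot of a $w\times w$ array $Z$ check a signed sum of the histogram. Holes allow the histogram to vary from plot to plot, so these checks need not concern the same vector.

For a family $e=(e_z)_{z\in Z}$ of vectors indexed by $\{0,1\}^\ell$, put

$$\mathrm{TV}(e)=\sum_{\{z,z'\}\text{ adjacent}}\|e_z-e_{z'}\|_1.$$

*Proposition 2:* Let $\ell,T\ge2$. There is an explicit $w=O(\sqrt T(\ell+\log T)^{3/2})$ with the following property. Let $\phi_z:\{0,1\}^\ell\to\{\pm1\}$, $z\in Z$, be independent random functions, each with unbiased and 4-wise independent values. With probability at least $7/8$, every family of integer vectors with $\|e_z\|_1\le T$ for all $z$ satisfies

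$$\frac1w\sum_z\|e_z\|_1\le\mathrm{TV}(e)+\sum_z|\langle\phi_z,e_z\rangle|.\tag{2}$$

*Proof:* See Appendix C. ∎

The family $e$ in (2) may depend on all of the functions $\phi_z$.

### C. Regret bound

*Assumption 1 (randomized ETH):* For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

We use the following standard consequence of the sparsification lemma [22], the quasilinear PCP theorem [23] and the reduction of [24]. There are constants $D\ge8$, $\gamma\in(0,1/8]$ and $c_0$ for which the statement below holds. By a *formula* we mean a conjunction of $m$ clauses, each on three distinct variables, in which every variable occurs between 1 and $D$ times. It is *far* if every assignment violates at least $\gamma m$ clauses.

> Under Assumption 1, no bounded-error randomized algorithm distinguishes satisfiable formulas from far formulas in time $O(2^{m/\log^{c_0}m})$.

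A *reduction with gap $g$* is a randomized polynomial-time map from formulas to networks in which $N$ channels serve at most $NA$ SUs, with two further properties. If the formula is satisfiable, $NA$ SUs can always be served. If it is far, then with probability at least $7/8$, at most $(1-g)NA$ can be served.

*Proposition 3:* Let $s\ge33$ and let $m$ be sufficiently large. There are reductions to networks of site density at most $s$ with

(a) gap $1/(Cm)$, for every $N\ge1$;

(b) gap $\min\{N/m,\sqrt{s/m}\}/\log^Cm$, for $12\le N\le m$.

*Proof:* See Appendix D. ∎

*Theorem 2:* Suppose Assumption 1 holds. For every efficient policy $\psi$, there are infinitely many $n$ with the following property. For all $1\le N\le n$ and $33\le s\le n$, some network of site density at most $s$ has

$$R(n,\psi)\ge\frac{\rho\,NAn}{\log^C(Ns\log n)}.$$

This holds with $\mu_1=\dots=\mu_N=1/2$, even if $\psi$ is centralized and knows $\mu$.

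*Proof:* See Appendix E. ∎

When $N$ and $s$ are bounded by powers of $\log n$, Theorems 1 and 2 differ by a power of $\log\log n$. This range meets all four regimes of Table I.

## V. Consequences for Cellular Networks

### A. Approximation schemes

For fixed $N$ and $s$, shifting and Lemma 1(a) give a $(1-\varepsilon)$-optimal allocation in time $2^{O(1/\varepsilon)}$ times a polynomial. With many channels, the exponent is essentially squared.

*Corollary 1:* Let $0<\varepsilon\le1/2$, and consider networks of site density at most 33 with $N\le1/\varepsilon$ identical channels. A $(1-\varepsilon)$-optimal allocation can be found in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input length. Under Assumption 1, the first factor cannot be replaced by $2^{O(\varepsilon^{-2+\delta})}$ for any $\delta>0$.

*Proof:* See Appendix E. ∎

### B. The number of channels needed

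The chromatic number $\chi(G)$ is the number of channels needed to serve all SUs. The fractional chromatic number $\chi_f(G)$ is the bandwidth needed if each SU may assemble one channel's worth of spectrum from arbitrarily narrow bands. The next result compares the two and needs no complexity assumption.

*Theorem 3:* Let $N$ be a positive integer.

(a) Every network of site density at most $s$ with $\chi_f(G)\le N$ satisfies $\chi(G)\le N+Cs\sqrt{N\log(2sN)}$.

(b) If $N$ is sufficiently large, some network of site density at most 33 has $\chi_f(G)\le N$ and $\chi(G)\ge N+\sqrt N/\log^CN$.

*Proof:* See Appendix F. ∎

## VI. Conclusion

We have determined the worst-case regret of efficient spectrum reuse on unit disk networks with site density bound $s\ge33$, under randomized ETH and up to polylogarithmic factors. For fixed $N$ and $s$, the NP-hardness of allocation does not force linear regret, but it does force regret close to $n/\log n$. Within these factors, neither a central processor nor knowledge of the channel statistics helps.

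The polylogarithmic gap remains open. Our hard networks are also carefully designed, and we prove no lower bound for random layouts or for sites restricted to the hexagonal cell lattice.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Let $d_v\le N$ be the number of SUs kept at site $v$. An allocation is a list of $N$ independent sets of sites that uses each $v$ at most $d_v$ times. A column of $L$ unit squares contains at most $(s+1)^{4L}$ independent sets, and different columns interfere only if they are consecutive.

(a) Apply dynamic programming to the columns. A state lists the $N$ independent sets in the current column, so there are at most $(s+1)^{4LN}$ states.

(b) Apply dynamic programming to the channels. A state records how often each site has been used. There are at most $(N+1)^{sL^2}$ states, with at most $2^{sL^2}$ transitions from each.

(c) Form a layered graph whose nodes are the independent sets of each column, and join compatible sets in consecutive columns. Paths across this graph correspond to independent sets of sites. Give each channel $j$ a unit flow across the graph, and let $x_{jv}$ be its flow through nodes containing $v$. Maximize $\sum_{j,v}\hat\mu_jx_{jv}$ subject to $y_v:=\sum_jx_{jv}\le d_v$. This linear program has size $2^{O(L\Lambda)}$ and value at least $\mathrm{OPT}(\hat\mu)$.

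Let each channel independently sample a path from its flow. The number $X_v$ of channels offered to $v$ has mean $y_v\le d_v$ and variance at most $y_v$. Discarding the surplus therefore loses at most $\mathbb E(X_v-d_v)^+\le\sqrt{y_v}$. In each unit square $\sum_vy_v\le4N$, so $\sum_v\sqrt{y_v}\le2\sqrt{sN}$ there. ∎

*Proof of Theorem 1:* If $n$ is bounded, or if step 1 silences all SUs, the claim follows from $R\le4NAn$ by enlarging $C$. Otherwise $\Lambda\le cb$, so $N\le n^c$. For small $c$, the solver takes $2^{O(cb)}b^{O(1)}\le\sqrt n$ steps, and sensing and solving occupy $O(n^{3/4})$ slots.

Different clusters do not interfere. Each SU is silenced with probability at most $2/L$, which costs at most $8NA/L$ per slot in expectation.

In a cluster of area $A'$, replacing $\mu$ by $\hat\mu$ changes the value of any allocation by at most $4A'\|\hat\mu-\mu\|_1$. Also $\mathbb E\|\hat\mu-\mu\|_1\le Nn^{-1/4}$. Hence

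$$\frac{R(n,\psi^{\rm CAL})}{NAn}\le\frac8L+O(n^{-1/4}),$$

with an additional $2\sqrt{s/N}$ for solver (c). In each of the three cases, the total is $O(\Lambda\rho)$. ∎

## Appendix B: Proof of Proposition 1

*From plots to tiles.* Replace each plot by a square array of *pads*, with a common side length $\lambda^{O(1)}$. Each pad has a list of *tiles*. A tile has an integer label on each side and a *stock*, which is $N$ unless stated otherwise. Tiles on adjacent pads *match* if their facing labels agree.

Draw the following circuitry in each plot:

- $\ell$ free input bits, which form the word;
- wires that carry the word to the right and upper neighboring plots;
- the compatibility circuits for the left and lower neighbors, with their outputs forced to be true;
- the counter circuit.

Each pad holds at most one input, wire segment, fork, crossing or gate. Its tiles are the at most 16 consistent settings of the bits on its sides. Unused sides have label 0.

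Feed the $\lceil\log(3\sigma)\rceil$ output bits of the counter from below into a row of pads. The $i$-th of these has a tile with left label $x$, bottom label $\beta$ and right label $2x+\beta$ for each $0\le x<2^{i-1}$ and $\beta\in\{0,1\}$. In the last pad the right label is replaced by 0. Its tiles correspond to outcomes, and their stocks are the quotas, with stock 0 for numbers that are not outcomes.

A matching tiling of a plot now determines a word and uses the tile of its outcome. A matching tiling of two adjacent plots gives compatible words. Conversely, compatible words on the whole board give a matching tiling.

With $K=16\sigma$, all labels lie in $[0,K]$, and the tiles of each pad can be numbered by integers $\tau\in[1,K]$.

*From tiles to sites.* Call the centers of the unit squares *anchors*. Sites will be placed at offsets $(x,y)/(4K^2)$ from anchors, where $x,y$ are integers of absolute value at most $K$. Sites at the same anchor interfere. Sites at anchors at distance at least $\sqrt2$ do not.

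Take horizontally adjacent anchors, with offset coordinates $(x,y)$ on the left and $(x',y')$ on the right. With $\zeta=1/(4K^2)$, the squared distance is

$$(1+\zeta(x'-x))^2+\zeta^2(y'-y)^2.$$

This is at least 1 if $x\le x'$, and at most $(1-\zeta)^2+\zeta<1$ otherwise. So the two sites can share a channel exactly when $x\le x'$. Vertically adjacent anchors behave in the same way with $y$.

Give each pad a $5\times5$ patch of anchors, indexed by $\{0,\dots,4\}^2$. We use the *ring* of 12 anchors on the boundary of $\{0,\dots,3\}^2$, and the *connectors* $(4,1)$, $(4,2)$, $(1,4)$, $(2,4)$.

Tile $\tau$ has one site at each ring anchor, holding as many SUs as its stock. These sites have $x=\tau$ on the bottom side, $y=\tau$ on the right side, $x=-\tau$ on the top side and $y=-\tau$ on the left side. This leaves one coordinate free at the two middle anchors of each side. Set it to the tile's label for that side at position 1, and to the negative of that label at position 2.

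The connectors $(4,1)$ and $(4,2)$ have all the sites $(x,0)$, and the other two connectors have all the sites $(0,y)$. Each connector site holds $N$ SUs.

The site density is at most $2K+1\le33\sigma$, and $A$ is the number of anchors used. A channel serves at most one SU per anchor, which proves (i). For (ii), let each channel use the sites of the tiles of one layer, together with the connector sites having the corresponding signed labels.

For (iii), suppose a channel serves an SU at every anchor of a pad. The tile numbers of its sites are nondecreasing counterclockwise around the ring, so they are equal. If this happens at two adjacent pads, the two connectors between them give opposite inequalities between the facing labels, so the tiles match.

Exactly $H$ channel–anchor pairs are unused. Put a hole in a channel's layer at each plot where it leaves an anchor unused, and read off its word elsewhere. The stocks enforce the quotas, so this is a filling. ∎

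## Appendix C: Proof of Proposition 2

Let $w\ge2$ be the least power of two such that

$$w\ge16\Theta\sqrt{3T},\qquad\text{where }\Theta=2\log w\,\sqrt{2\ln(2^{\ell+2}w^2)}.$$

This $w$ has the stated size. For a real family $e$, put $a(e)=w^{-1}\sum_z\|e_z\|_1$ and $\|e\|_*=a(e)+\mathrm{TV}(e)$.

*One plot.* Let $X=\langle\phi_z,e_z\rangle$. By 4-wise independence, $\mathbb EX^2=\|e_z\|_2^2$ and $\mathbb EX^4\le3\|e_z\|_2^4$. Hölder's inequality then gives $\mathbb E|X|\ge\|e_z\|_2/\sqrt3$. If $e_z$ is integral and $\|e_z\|_1\le T$, then $\|e_z\|_2^2\ge\|e_z\|_1\ge\|e_z\|_1^2/T$. Hence

$$\mathbb E|\langle\phi_z,e_z\rangle|\ge\|e_z\|_1/\sqrt{3T}.\tag{3}$$

*Uniform deviation.* Define the nonnegative random variable

$$\Delta=\sup_{\|e\|_*\le1}\sum_z\big(\mathbb E|\langle\phi_z,e_z\rangle|-|\langle\phi_z,e_z\rangle|\big).$$

Let $\xi_z$ be independent uniform signs. The contraction principle [25, Lemma 26.9] gives $\mathbb E\sup_{x\in S}\sum_z\xi_z|x_z|\le\mathbb E\sup_{x\in S}\sum_z\xi_zx_z$ for every bounded set $S$. Symmetrization followed by contraction yields

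$$\mathbb E\Delta\le2\,\mathbb E\sup_{\|e\|_*\le1}\sum_z\xi_z\langle\phi_z,e_z\rangle.\tag{4}$$

There are at most $2w^2$ dyadic subsquares $Q$ of $Z$. Let $r(Q)$ be the side of $Q$, and put

$$\Gamma=\max_{u,Q}\frac1{r(Q)}\Big|\sum_{z\in Q}\xi_z\phi_z(u)\Big|.$$

Each sum consists of $r(Q)^2$ independent uniform signs. The sub-Gaussian maximal inequality gives $\mathbb E\Gamma\le\sqrt{2\ln(2^{\ell+2}w^2)}$.

Fix $u$, write $f(z)=e_z(u)$, and let $f_Q$ be the mean of $f$ on $Q$. In a square $Q$ of side $r$, join each ordered pair of plots by the path that runs first horizontally and then vertically. Each edge lies on at most $r^3/2$ of these paths. Therefore

$$\sum_{z\in Q}|f(z)-f_Q|\le\frac1{r^2}\sum_{z,z'\in Q}|f(z)-f(z')|\le\frac r2\,\mathrm{TV}_Q(f),$$

where $\mathrm{TV}_Q$ counts only edges inside $Q$. It follows that the four children $Q'$ of $Q$ satisfy

$$\sum_{Q'}r(Q')\,|f_{Q'}-f_Q|\le\mathrm{TV}_Q(f).$$

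Now expand $f=f_Z+\sum(f_{Q'}-f_Q)\mathbf 1_{Q'}$, summing over all parent–child pairs. There are $\log w$ levels, so

$$\sum_z\xi_z\phi_z(u)f(z)\le\Gamma\Big(\frac1w\sum_z|f(z)|+\log w\cdot\mathrm{TV}(f)\Big).$$

Summing over $u$ bounds the supremum in (4) by $\Gamma\log w$. Thus $\mathbb E\Delta\le\Theta$, and $\Delta\le8\Theta$ with probability at least $7/8$.

*Conclusion.* On this event, homogeneity, (3) and the choice of $w$ show that every family in the proposition satisfies

$$\sum_z|\langle\phi_z,e_z\rangle|\ge16\Theta\,a(e)-8\Theta\|e\|_*=8\Theta\big(a(e)-\mathrm{TV}(e)\big).$$

Since $8\Theta\ge1$, inequality (2) follows. ∎

## Appendix D: Proof of Proposition 3

By Proposition 1, it suffices to construct suitable boards.

### A. Proof of part (a)

Use one row for each clause and one column for each variable. A word consists of a literal position and a bit. Horizontal neighbors must have the same position, and vertical neighbors the same bit.

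The counter rejects a word if its position is not in $\{1,2,3\}$. It also rejects if the indicated literal of the row's clause involves the column's variable and is falsified by the bit. Rejection has quota 0 and acceptance has quota $N$.

A satisfying assignment fills every layer. Conversely, consider a layer with $h$ holes. Its hole-free columns define truth values, and these satisfy every clause whose row and three columns are hole-free. At most $(D+1)h$ clauses remain. A far formula therefore forces at least $N\gamma m/(D+1)$ holes in total. Since $A=O(m^2)$, the gap is $\Omega(1/m)$. ∎

### B. Proof of part (b)

Put $k=\max\{\lceil12m/N\rceil,6D+1\}$ and $\sigma=\min\{\lfloor s/33\rfloor,m\}$. Then $k\le m$ and $k=O(m/N)$. The board consists of $2k\times2k$ *blocks*, each with $w\times w$ plots, where $w$ is fixed below.

*Placement.* Call the clauses and variables *agents*. Place the variables one at a time in the first $k$ block columns. Avoid the at most $2D$ columns of variables that share a clause with the current one, and the at most $k/2$ columns already holding $6m/k$ or more variables. Each column receives at most $7m/k$ variables.

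Next place the clauses one at a time in the first $k$ block rows. An occurrence of a variable in a clause is located at the block where their column and row meet. For the current clause, avoid:

- the at most $3D$ rows of clauses that share a variable with it;
- the at most $k/4$ rows already holding $4m/k$ or more clauses;
- the rows that meet one of its three columns in a block already holding $84Dm/k^2$ or more occurrences.

A column contains at most $7Dm/k$ occurrences, so the last rule excludes at most $k/4$ rows. As $k>6D$, a row is always available. Each row receives at most $5m/k$ clauses.

Give each agent a *ticket*, located in one of the last $k$ blocks of its own row or column, and spread the tickets evenly over these blocks. The *posts* of an agent are its ticket and its occurrences. They lie in distinct blocks.

Each block has at most $\kappa=84Dm/k^2+1$ posts. Divide them evenly among $\sigma$ *lanes*, and put $T=4\lceil\kappa/\sigma\rceil$.

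*Words.* The *name* of an agent records its index, its direction (horizontal for a clause, vertical for a variable), and the signs of its literals if it is a clause. It also lists the block, lane and identity of each of its posts.

A well-formed word is a name followed by a *choice*. The choice is a truth value for a variable, and one of the seven satisfying assignments for a clause. Only the syntax is checked, so a word may carry a name that belongs to no agent. All other words are *idle* and have no direction.

Adjacent plots in one block must have equal words. Horizontally adjacent plots in different blocks must have equal words if either word is horizontal. The corresponding rule holds vertically.

*Items.* If the name in a word lists a post in the current block, the word sends one *item* into the lane of the first such post.

- For a ticket, the item is the word's own name.
- For an occurrence $o$, a horizontal word sends $(o,\beta)$ and a vertical word sends $(o,1-\beta)$, where $\beta$ is the value that the word's choice gives to the variable.

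A tag distinguishes the two kinds of item. Words and items fit in $\ell=O(\log m)$ bits.

The *target* of a lane consists of the names of the agents whose tickets lie in it, and both items $(o,0)$ and $(o,1)$ for each of its occurrences. It has at most $T/2$ items.

*Counters.* Take $w$ and the functions $\phi_z$ from Proposition 2, and use the same functions in every block. Let $\phi_z(u)$ be the sign determined by the first bit of a uniformly random polynomial of degree at most three over $\mathrm{GF}(2^\ell)$, evaluated at $u$.

At plot $z$, a word that sends $u$ into lane $i$ has outcome $(i,\phi_z(u))$. A word that sends nothing has outcome $\bot$. The quota of $(i,\pm1)$ is the number of target items of lane $i$ with that sign.

The quota of $\bot$ brings the total to $N$. It is nonnegative, because a block has one target item for each agent with a post there, and hence at most $12m/k\le N$ target items. All circuits have size $\log^{O(1)}m$.

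*Completeness.* Reserve $\lfloor5m/k\rfloor$ layers for clauses and $\lfloor7m/k\rfloor$ other layers for variables. Give distinct layers to the agents in each block row, and likewise in each block column.

Write each agent's name throughout its row or column, with the choice prescribed by a satisfying assignment. Write a fixed idle word everywhere else. All words are compatible and every lane receives exactly its target. This is a filling without holes.

*Soundness.* Assume (2) holds, and take a filling with $H$ holes, of which $h_z$ are at plot $z$. Let $e_{z,i}$ be the histogram of items sent into lane $i$ at $z$, minus the histogram of its target. The quotas imply $\|e_{z,i}\|_1\le T$.

The shortfalls from the quotas at $z$ are nonnegative and sum to $h_z$. Also, a layer with words at adjacent plots $z,z'$ of one block has the same word at both. Hence

$$\sum_i|\langle\phi_z,e_{z,i}\rangle|\le h_z,\qquad\sum_i\|e_{z,i}-e_{z',i}\|_1\le h_z+h_{z'}.$$

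Applying (2) to every lane of every block and summing gives

$$\sum_{z,i}\|e_{z,i}\|_1\le5wH.\tag{5}$$

Choose $p,q\in\{1,\dots,w\}$ independently and uniformly. Select the $p$-th row of plots in each block row and the $q$-th column of plots in each block column. These *lines* cross at one selected plot in each block.

Let $H'$ be the number of holes on the lines, counted once for each line, and let $E$ be the sum of $\|e_{z,i}\|_1$ over the selected plots and all lanes. The mean of $H'$ is $2H/w$. By (5), the mean of $E$ is at most $5H/w$. Fix $p,q$ such that $E+2H'\le9H/w$.

Suppose an agent's ticket item is present in its lane at the selected plot. Some layer then carries a word with that agent's name there. Fix one such layer. By compatibility, the word is constant along its maximal hole-free run on the agent's line. Call the agent *good* if this run is the whole line. All other agents, including those whose ticket item is absent, are *bad*.

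A layer with $h\ge1$ holes on a line has at most $2h$ runs there, and distinct agents use distinct runs. So at most $2H'$ bad agents have their ticket item present.

Each absent ticket item contributes 1 to $E$. If a good clause and a good variable disagree at an occurrence, two layers send the same item at the selected plot of its block, which also contributes at least 1. These contributions come from distinct coordinates. The bad agents and the disagreements therefore number at most $E+2H'$ together.

Assign each good variable its choice, and assign the other variables arbitrarily. A violated clause must be bad, contain a bad variable, or have a disagreement. So at most $9DH/w$ clauses are violated, and a far formula forces

$$H\ge\frac{\gamma mw}{9D}.$$

*The gap.* Proposition 1 gives $A\le k^2w^2\log^{O(1)}m$. Moreover, $Nk=O(m)$ and

$$kw\le\big(k+\sqrt{m/\sigma}\big)\log^{O(1)}m.$$

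Therefore

$$\frac H{NA}\ge\frac1{kw\log^{O(1)}m}\ge\frac{\min\{N/m,\sqrt{s/m}\}}{\log^{O(1)}m}.\qquad∎$$

## Appendix E: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Suppose the theorem fails for $\psi$. Then for every large $n$ there is a pair $(N,s)$ for which the regret is below the stated bound on all networks of site density at most $s$.

Given a formula with $m_0$ clauses, set $b=\lfloor m_0/\log^{c_0+1}m_0\rfloor$ and $n=2^b$. Then $m_0\le b\log^{O(1)}b$.

For each pair $(N,s)$, Proposition 3(a) gives a gap of $1/(b\log^{O(1)}b)$. If $N\ge12$, also take disjoint copies of the formula until the number $m$ of clauses lies between $\max\{m_0,N\}$ and twice that. Copying preserves both satisfiability and being far. Proposition 3(b) then gives a gap of

$$\frac{\min\{1,\ N/b,\ \sqrt{s/b},\ \sqrt{s/N}\}}{\log^{O(1)}(Nsb)}.$$

If $N<12$, then $\rho\le12/b$. So in all cases the better reduction has gap $g\ge8\rho/\log^C(Nsb)$, for a suitable absolute $C$.

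A *trial* runs this reduction and simulates $\psi$ for $n$ slots with all $\mu_j=1/2$. It succeeds if more than $(1-g)NA$ SUs are served in some slot. For a far formula, a trial succeeds with probability at most $1/8$.

For a satisfiable formula, $\mathrm{OPT}=NA/2$, and for the pair $(N,s)$ above the regret is at most $gNAn/8$. In a uniformly random slot, the number of served SUs then falls short of $NA$ by at most $gNA/4$ in expectation. By Markov's inequality, a trial succeeds with probability at least $3/4$.

Run $O(\log n)$ independent trials for each of the at most $n^2$ pairs, and accept if a majority succeed for some pair. This distinguishes satisfiable formulas from far ones, with bounded error, in time $n^{O(1)}=2^{O(m_0/\log^{c_0+1}m_0)}$. That contradicts Assumption 1. ∎

*Proof of Corollary 1:* For the upper bound, take $L=\lceil2/\varepsilon\rceil$, try all $L$ offsets, and apply Lemma 1(b) to each cluster.

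For the lower bound, apply Proposition 3(b) with $s=33$ and $N=\lceil\sqrt m\rceil$. Put $\varepsilon=1/(2\sqrt m\log^Cm)$, which is below the gap and satisfies $N\le1/\varepsilon$. The faster scheme would distinguish satisfiable formulas from far ones in time $2^{m^{1-\Omega(1)}}$. ∎

## Appendix F: Proof of Theorem 3

(a) This part is a routine combination of shifting and the local lemma; similar tools appear in [15]. Let site $v$ hold $d_v$ SUs. Since $\chi_f(G)\le N$, we have $d_v\le N$, and some random independent set of sites contains each $v$ with probability at least $d_v/N$.

Put $L=\lceil\sqrt N\rceil$, and let channel $j$ use the clusters of Algorithm 1 with offset $j$ modulo $L$. For each channel and each of its clusters, draw a fresh copy of the random set and restrict it to that cluster.

The number of channels offered to $v$ is a sum of at most $N$ independent indicators, with mean at least $d_v-2\lceil N/L\rceil$. It falls more than $r$ below its mean with probability at most $\exp(-2r^2/N)$. This event shares random choices with the events of at most $s(2L+1)^2$ sites, including $v$.

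The local lemma [26] shows that all these events can be avoided if $s(2L+1)^2\exp(1-2r^2/N)\le1$. This holds for some $r=O(\sqrt{N\log(2sN)})$. At most $r'=r+2\lceil N/L\rceil$ SUs then remain unserved at each site. The neighbors of an SU lie in nine unit squares, so greedy coloring serves the remainder with at most $9sr'$ further channels.

(b) Take $\lceil N/8\rceil$ disjoint copies of the formula consisting of all eight clauses on three variables. This formula is far. Proposition 3(b) with $s=33$ gives a network in which $N$ channels serve at most $(1-g)NA$ SUs, where $g\ge1/(\sqrt N\log^{O(1)}N)$.

Write words on the board as in the completeness argument, in two ways:

- In the first, every variable chooses 0 and every clause makes only its first literal true.
- In the second, every variable chooses 1 and every clause makes only its last two literals true.

Both ways obey the compatibility rules. Together they send each target item exactly twice at each plot of its block, and send no other item. Each counter tile is therefore used, on average over the two ways, exactly as often as its stock allows. In particular, no tile of stock 0 is used.

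We obtain $2N$ independent sets of sites, each containing one site at every used anchor. Give each set weight $1/2$, and let $y_v$ be the total weight of the sets containing $v$. Then $y_v$ is a multiple of $1/2$ and is at most the number of SUs at $v$.

Keep only $\lfloor y_v\rfloor$ SUs at each site. The resulting network has $\chi_f\le N$ and at least $NA-33A/2$ SUs. Any $N$ channels serve at most $(1-g)NA$ of them, and each further channel serves at most $A$. Hence $\chi\ge N+gN-33/2$, which proves the claim. ∎
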